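\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Size}{Size}
\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\Com}{Com}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}

\title{A Characterization of the Size Formulas of Markov Equivalence Classes of Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

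\begin{abstract}
The size of a Markov equivalence class is the number of causal graphs that observational data leave undecided. He and Yu showed that adding $m$ dominating vertices to a chordal graph gives a class whose size is $m!$ times a polynomial in $m$. We extend their theorem to $m$ copies of an arbitrary vertex of an arbitrary essential graph, and we determine which polynomials arise. Up to a constant factor, they are exactly the rational polynomials whose coordinates in one explicit basis are all positive. For dominating vertices, the same characterization holds apart from the constant term. We also find the extremal size formulas. For connected undirected essential graphs, we give the smallest size for every number of vertices and edges. We give the largest size when at most $p-2$ edges are missing on $p$ vertices, and a general upper bound that is attained by sparse as well as dense graphs.
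\end{abstract}

\noindent\textbf{Keywords:} Directed acyclic graph; Markov equivalence class; Size formula; Chordal graph; Indecomposable permutation

\section{Introduction}

Directed acyclic graphs (DAGs) that imply the same conditional independencies form a Markov equivalence class. The number of DAGs in a class, called its size, measures how much remains unknown about a causal structure once these independencies have been learned. It is used to choose interventions \citep{he2008}, and it governs the cost of estimating causal effects over the whole class \citep{maathuis2009}.

The size is determined by the undirected part of the essential graph of the class, which is chordal \citep{andersson1997}. \citet{he2015} count it by splitting a class according to the root of its DAGs. \citet{ghassami2019}, \citet{talvitie2019} and \citet{ganian2020} give faster methods that are still exponential in the worst case. The Clique-Picking algorithm of \citet{wienobst2021,wienobst2023} runs in polynomial time, and \citet{liu2025} reduce its cost further. Sizes have also been studied in random models \citep{schmid2022,jahn2025,engel2026}.

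A formula, in contrast to these algorithms, describes infinitely many classes at once. \citet{he2015} give formulas for five edge counts at which the size depends only on the number of vertices. \citet{he2016} prove that a chordal graph with $m$ added dominating vertices has size $m!$ times a polynomial in $m$. They obtain the coefficients from a recursion with alternating signs, and they list the polynomials for up to five missing edges. Any one such polynomial can now be found quickly by Clique-Picking and interpolation. To our knowledge, however, it has not been determined which polynomials can occur, nor how small or large the size can be for a general number of edges.

In this paper, we strengthen the theorem of \citet{he2016} to a necessary and sufficient condition. The $m$ vertices may be copies of any vertex of any essential graph. We introduce the basis
\[
1,\qquad m,\qquad m^2+2m,\qquad m^3+5m^2+7m,\qquad\ldots
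\]
and prove that every size polynomial has positive integer coordinates in it. Conversely, every rational polynomial with positive coordinates is a size polynomial up to a constant factor. So no further restriction that is invariant under scaling can be added to the theorem. We then give the minimum size for every number of vertices and edges, together with sharp upper bounds. Our proof of positivity starts from the Clique-Picking identity, from which polynomiality alone follows easily. The new contributions are the basis, positivity in it, the converse and the extremal formulas. We do not claim a faster counting algorithm.

Section~\ref{sec:pre} fixes notation and states the known results that we use. Section~\ref{sec:main} contains our results, Section~\ref{sec:num} illustrates them, and Section~\ref{sec:con} discusses their limits. The proofs are collected in the Appendix.

\section{Markov Equivalence Class and Size Counting}\label{sec:pre}

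A \emph{v-structure} is an induced subgraph $a\to b\leftarrow c$. Markov equivalence of two DAGs amounts to equality of their skeletons and of their v-structures \citep{verma1990}. The \emph{essential graph} $\cC$ of a class has the common skeleton, with an edge directed exactly when all members agree on its direction. We write $\Size(\cC)$ for the number of members. The \emph{chain components} of a graph are the connected components that remain when its directed edges are deleted. Each chain component of an essential graph is an undirected connected chordal graph (UCCG), and
\begin{equation}\label{eq:prod}
\Size(\cC)=\prod_{\cU\text{ chain component of }\cC}\Size(\cU)
\end{equation}
\citep{andersson1997,gillispie2002}.

Every undirected chordal graph $\cG$ is an essential graph. The members of its class, which we call the \emph{DAGs of $\cG$}, are the acyclic orientations in which the parents of each vertex form a clique. Cliques may be empty, and the graph without vertices has size $1$. An ordering of the vertices is \emph{perfect} if the earlier neighbors of each vertex form a clique. Maximum cardinality search produces perfect orderings \citep{tarjan1984}, and it may begin with any clique.

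A clique $Q$ is \emph{initial} in a DAG if no edge enters $Q$ from outside. Let $W_\cG(Q)$, or $W(Q)$, be the number of DAGs of $\cG$ in which $Q$ is initial and is ordered in a prescribed way. Reordering an initial clique creates neither a cycle nor a v-structure, so $W(Q)$ does not depend on the prescribed order. By the previous paragraph, $W(Q)\ge1$. Let $\cG^Q$ be obtained from $\cG$ by directing the edges on which all DAGs with $Q$ initial agree. A \emph{root} of a DAG is a vertex without parents.

\begin{lemma}[\citealp{he2015}]\label{lem:root}
Every DAG of a UCCG $\cU$ has exactly one root, so $\Size(\cU)=\sum_vW(\{v\})$. The chain components of $\cU^{\{v\}}$ are UCCGs, and $W(\{v\})$ is the product of their sizes.
\end{lemma}

A \emph{clique tree} of a UCCG is a tree on its maximal cliques in which the cliques containing any given vertex form a subtree. Such a tree exists, and the intersection of two adjacent cliques is a minimal vertex separator \citep{blair1993}. Fix a clique tree and a root clique. For a maximal clique $Q$, take the intersections of consecutive cliques on the path from the root clique to $Q$, and let $\FP(Q)$ be the set of those that are contained in $Q$. Let $\rho(Q)$ be the number of orderings of $Q$ that have no member of $\FP(Q)$ as a prefix. Let $\Com(Q)$ be the set of chain components of $\cU^Q$ outside $Q$.

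\begin{lemma}[Clique-Picking; \citealp{wienobst2021,wienobst2023}]\label{lem:cp}
Let $\cU$ be a UCCG with a rooted clique tree. For each maximal clique $Q$, the set $\FP(Q)$ is a chain of proper subsets of $Q$, the members of $\Com(Q)$ are UCCGs, and $W(Q)=\prod_{\cH\in\Com(Q)}\Size(\cH)$. Moreover,
\begin{equation}\label{eq:cp}
\Size(\cU)=\sum_{Q\text{ maximal clique}}\rho(Q)\,W(Q).
\end{equation}
\end{lemma}

A vertex is \emph{dominating} if all other vertices are its neighbors. Following \citet{he2016}, a \emph{core graph} is a chordal graph without dominating vertices, $\cK^{m+}$ is the chordal graph $\cK$ with $m$ dominating vertices added, and
\[
f(\cK,m)=\Size(\cK^{m+}).
\]
Their main result is that $f(\cK,m)=m!\sum_i\beta_im^i$, where the coefficients $\beta_i$ are determined recursively by $\cK$.

\section{Formulas for sizes of Markov equivalence classes}\label{sec:main}

Section~\ref{sec:rep} replaces dominating vertices by copies of an arbitrary vertex, and Section~\ref{sec:char} characterizes the resulting formulas. Section~\ref{sec:ext} treats the smallest and largest sizes. Section~\ref{sec:alg} turns the characterization into an algorithm.

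\subsection{Replicated graph}\label{sec:rep}

\begin{definition}[Replicated graph]
Let $v$ be a vertex of a graph $\cC$, and let $m\ge1$. The graph $\cC^{v,m}$ is obtained by replacing $v$ with $m$ copies. The copies are joined pairwise by undirected edges, and each has the same directed and undirected edges to the other vertices as $v$ had.
\end{definition}

If $v$ is the added vertex of $\cK^{1+}$, then $(\cK^{1+})^{v,m}=\cK^{m+}$. Replication therefore includes the setting of \citet{he2016}.

\begin{proposition}\label{prop:rep}
If $\cC$ is an essential graph, so is $\cC^{v,m}$. Let $Q$ be a clique of a UCCG $\cU$, and let $Q'$ be $Q$ with $v$, if present, replaced by its copies. Then $(\cU^{v,m})^{Q'}=(\cU^Q)^{v,m}$.
\end{proposition}

Several vertices can be replicated one after another. The next proposition says exactly when this leads to a polynomial.

\begin{proposition}\label{prop:multi}
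Replace distinct vertices $v_1,\dots,v_q$ of an essential graph by $m_1,\dots,m_q$ copies. The size of the resulting class, divided by $m_1!\cdots m_q!$, is a polynomial in $m_1,\dots,m_q\ge1$ if and only if no two of the $v_i$ are joined by an undirected edge.
\end{proposition}

In particular, $\Size(\cC^{v,m})/m!$ is always a polynomial. We call it the \emph{size polynomial} of $(\cC,v)$.

\subsection{Size formulas based on replicated graphs}\label{sec:char}

Define polynomials $\varphi_t$ by
\begin{equation}\label{eq:phi}
\varphi_0(m)=1,\qquad \varphi_{t+1}(m)=(m+1)\varphi_t(m+1)-\varphi_t(1).
\end{equation}
The subtraction removes precisely the constant term. Hence $\varphi_t$ is monic of degree $t$, its coefficients are nonnegative integers, and $\varphi_t(0)=0$ for $t\ge1$. For example,
\[
\varphi_1=m,\quad \varphi_2=m^2+2m,\quad \varphi_3=m^3+5m^2+7m,\quad \varphi_4=m^4+9m^3+28m^2+33m.
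\]
A polynomial of degree $d$ has a unique expansion $\sum_{t=0}^dy_t\varphi_t$. We call $y_0,\dots,y_d$ its \emph{coordinates}.

The basis comes from permutations with forbidden prefixes. For $J\subseteq\{0,\dots,\ell-1\}$, let $\pi(\ell,J)$ be the number of permutations of $\{1,\dots,\ell\}$ that map none of the sets $\{1,\dots,j\}$, $j\in J$, onto itself. Thus $\pi(\ell,\emptyset)=\ell!$, and $\pi(\ell,J)=0$ if $0\in J$. Set $\pi(\ell,J)=0$ for $\ell<0$, and write
\[
m+J=\{m+j:j\in J\},\qquad J-t=\{j-t:j\in J,\ j\ge t\}.
\]

\begin{lemma}\label{lem:pi}
For all $\ell,m\ge0$ and $J\subseteq\{0,\dots,\ell-1\}$,
\[
\pi(m+\ell,\,m+J)=m!\sum_{t=0}^{\ell}\pi(\ell-t,\,J-t)\,\varphi_t(m).
\]
\end{lemma}

Taking $m=1$ and $J=\{0,\dots,\ell-1\}$ shows that the values $\varphi_\ell(1)=1,1,3,13,71,\dots$ count the indecomposable permutations of \citet{comtet1972}. The set of prefixes that a permutation preserves is studied by \citet{stanley2005}.

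Our first theorem gives the degree of a size polynomial and a recursion for its coordinates in which all terms are nonnegative.

\begin{theorem}\label{thm:pos}
Let $v$ be a vertex of an essential graph $\cC$. Let $d+1$ be the largest number of vertices of a clique that contains $v$ and lies in the chain component of $v$. There are integers $h_t=h_t(\cC,v)\ge(d-t)!$, for $0\le t\le d$, such that
\begin{equation}\label{eq:main}
\Size(\cC^{v,m})=m!\sum_{t=0}^{d}h_t\,\varphi_t(m)\qquad\text{for all }m\ge1.
\end{equation}
Put $h_t=0$ for $t>d$. If $\cC$ is a UCCG whose clique tree is rooted at a clique containing $v$, then
\begin{equation}\label{eq:rec}
h_t(\cC,v)=\sum_{Q\ni v}W(Q)\,\pi(|Q|-1-t,\,J_Q-t)+\sum_{Q\not\ni v}\rho(Q)\,\frac{W(Q)}{\Size(\cH_Q)}\,h_t(\cH_Q,v).
\end{equation}
Here $Q$ runs over the maximal cliques, $J_Q=\{|S|-1:S\in\FP(Q)\}$, and $\cH_Q$ is the member of $\Com(Q)$ that contains $v$.
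\end{theorem}

When $v$ is dominating, the second sum in Equation~(\ref{eq:rec}) is empty, and we obtain the following form of the theorem of \citet{he2016}.

\begin{corollary}\label{cor:core}
Let $\cK$ be a chordal graph with clique number $\omega$. There are positive integers $h_0(\cK),\dots,h_\omega(\cK)$, with $h_0(\cK)=\Size(\cK)$, such that
\[
f(\cK,m)=m!\sum_{t=0}^{\omega}h_t(\cK)\,\varphi_t(m)\qquad\text{for all }m\ge0.
\]
In particular, $f(\cK,m)/m!$ has degree $\omega$, and $\beta_0,\dots,\beta_\omega$ are positive integers.
\end{corollary}

Positivity of the coordinates is stronger than positivity of the $\beta_i$. In degree two it requires $\beta_1>2\beta_2$. In degree three it requires $\beta_2>5\beta_3$ and $\beta_1+3\beta_3>2\beta_2$. Our second theorem shows that, up to scale, nothing else is required.

\begin{theorem}\label{thm:conv}
Let $d\ge1$, and let $y_0,\dots,y_d$ be positive rational numbers. For infinitely many positive integers $\lambda$, there are a core graph $\cK$, a UCCG $\cU$ and a vertex $v$ of $\cU$ such that
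\begin{align}
f(\cK,m)&=\Size(\cK)\,m!\Big(1+\lambda\sum_{t=1}^dy_t\varphi_t(m)\Big)&&\text{for all }m\ge0,\label{eq:conv1}\\
\Size(\cU^{v,m})&=\lambda\Size(\cK)\,m!\sum_{t=0}^dy_t\varphi_t(m)&&\text{for all }m\ge1.\label{eq:conv2}
\end{align}
\end{theorem}

The two theorems together give the characterization.

\begin{corollary}[Characterization of size formulas]\label{cor:iff}
Let $g$ be a nonzero rational polynomial of degree $d$ with coordinates $y_0,\dots,y_d$.
\begin{enumerate}
\item A positive multiple of $g$ is a size polynomial if and only if $y_0,\dots,y_d>0$.
\item Let $d\ge1$. A positive multiple of $g$ differs by a constant from $f(\cK,m)/m!$ for some core graph $\cK$ if and only if $y_1,\dots,y_d>0$.
\end{enumerate}
\end{corollary}

The constant factor cannot be omitted. For instance, the coordinates $(1,1,1)$ violate the bound $h_0\ge d!$.

The next corollary shows that the formula of a $\kappa$-connected graph has the same shape as if the graph had $\kappa$ dominating vertices. It also bounds the effect of adding dominating vertices, independently of the number of vertices of $\cK$.

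\begin{corollary}[Connectivity]\label{cor:conn}
Let $\kappa\ge1$, and let $\cK$ be a $\kappa$-connected chordal graph that is not complete and has clique number $\omega$. For all $m\ge0$,
\begin{equation}\label{eq:conn}
f(\cK,m)=(m+\kappa)!\sum_{t=0}^{\omega-\kappa}h_{t+\kappa}(\cK)\,\varphi_t(m+\kappa).
\end{equation}
Hence $(m+\kappa)!$ divides $f(\cK,m)$, and
\begin{equation}\label{eq:ratio}
\frac{f(\cK,m)}{\Size(\cK)}\le\frac{(m+\kappa)!}{\kappa!}\max_{1\le t\le\omega-\kappa}\frac{\varphi_t(m+\kappa)}{\varphi_t(\kappa)}.
\end{equation}
For all $\omega>\kappa\ge1$ and $m\ge0$, the right side is the supremum of the left side over such graphs.
\end{corollary}

For example, one dominating vertex multiplies the size of a UCCG with clique number $2$, $3$ or $4$ by at most $4$, $16/3$ or $84/13$, respectively.

\subsection{Extremal size formulas}\label{sec:ext}

For most edge counts, different graphs give different sizes. We now bound the size in terms of the numbers of vertices and edges alone. The minimum is given by a single formula.

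\begin{theorem}\label{thm:min}
Let $p\ge2$ and $p-1\le n\le\binom p2$. Write $n$, in the unique way, as
\[
n=kp-\binom{k+1}{2}+j,\qquad 0\le k\le p-2,\quad 1\le j\le p-k-1.
\]
The minimum size of a UCCG with $p$ vertices and $n$ edges is
\begin{equation}\label{eq:min}
\big((k+1)j+1\big)(k+1)!+2(p-k-1-j)\,k\cdot k!.
\end{equation}
\end{theorem}

For the maximum, put $\psi(c-1)=(\ln c!)/c$ for integers $c\ge1$, and extend $\psi$ to $[0,\infty)$ by linear interpolation. Let
\[
B(p,n)=\exp\big(p\,\psi(2n/p)\big).
\]
If the average degree $2n/p$ is an integer $c-1$, then $B(p,n)=(c!)^{p/c}$, which resembles the bound of \citet{bregman1973} for permanents. Call a graph \emph{balanced} if it is a disjoint union of complete graphs whose numbers of vertices differ by at most one.

\begin{theorem}\label{thm:max}
Let $\cC$ be an essential graph with $p\ge2$ vertices and $n$ edges, and let $r=\binom p2-n$.
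\begin{enumerate}
\item $\Size(\cC)\le B(p,n)$, with equality if $\cC$ is balanced.
\item If $\cC$ is a UCCG, then $\Size(\cC)\le p\,B(p-1,n-p+1)$, with equality if $\cC=\cK^{1+}$ for a balanced graph $\cK$.
\item If $\cC$ is a UCCG and $1\le r\le p-2$, then
\[
\Size(\cC)\le(p-1)!+(p-1-r)\,(p-1-r)!\,r!,
\]
with equality if and only if the missing edges have a common vertex.
\end{enumerate}
\end{theorem}

The lower bound meets an upper bound when $n=p-1$, $n=p$ or $r\le2$. These cases are the five formulas of \citet{he2015}. For every $r\ge1$ and all $p\ge r+2$, the two theorems give both the smallest and the largest size with $r$ missing edges. The list of \citet{he2016} provides these values for $r\le5$.

\subsection{Algorithms}\label{sec:alg}

The coordinates of a polynomial are easy to extract. By Equation~(\ref{eq:phi}), the linear map
\[
g(m)\longmapsto\frac{g(m-1)-g(-1)}{m}
\]
sends $\varphi_0$ to $0$ and $\varphi_{t+1}$ to $\varphi_t$. The coordinate $y_t$ is therefore the constant term after $t$ applications of this map.

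Algorithm~\ref{alg} uses this test and then builds a graph. For an integer $N\ge2$, let $\cT_1$ be a single vertex, and let $\cT_{t+1}$ consist of $N$ disjoint copies of $\cT_t$ and one dominating vertex. The graph $\cT_t$ is chordal and has clique number $t$. For a chordal graph $\cK$ with clique number at most $d$, put
\[
x(\cK)=\big(h_1(\cK),\dots,h_d(\cK)\big)/\Size(\cK),
\]
where $h_t(\cK)=0$ beyond the clique number. The proof of Theorem~\ref{thm:conv} gives a recursion for $x(\cT_t)$ and shows that the algorithm terminates with a correct answer.

\begin{algorithm}[ht]
\caption{Realize$(g)$}\label{alg}
\KwIn{a rational polynomial $g$ of degree $d\ge1$.}
\KwOut{a pair $(\cU,v)$ whose size polynomial is a positive multiple of $g$, if one exists.}
\For{$t\leftarrow0$ \KwTo $d$}{
$y_t\leftarrow g(0)$; \ $g(m)\leftarrow(g(m-1)-g(-1))/m$\;}
\lIf{some $y_t\le0$}{\Return ``none exists''}
Try $N=2,3,\dots$ until $\sum_{t=1}^da_t\,x(\cT_t)=(y_1,\dots,y_d)$ has a positive solution\;
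Choose an integer $\lambda>0$ such that $\lambda y_0$ and all $\lambda a_t$ are integers and $\sum_t\lambda a_t\ge2$\;
Let $\cK$ be the disjoint union of $\lambda a_t$ copies of $\cT_t$, for $t=1,\dots,d$\;
Add a dominating vertex $v$ to $\cK$\;
Attach $\lambda y_0-1$ new leaves to one vertex that was isolated in $\cK$, and call the result $\cU$\;
\Return $(\cU,v)$\;
\end{algorithm}

\section{Numerical Results}\label{sec:num}

The examples in this section are direct evaluations of the formulas above. No proof depends on them.

\subsection{Coordinates of known size formulas}

Table~\ref{tab} lists the coordinates of the sixteen formulas in Table~2 of \citet{he2016}, under their numbering. With three, four and five missing edges, the minimum in Theorem~\ref{thm:min} is attained by the extensions of cores 4, 8 and 12. The maximum in Theorem~\ref{thm:max}(3) is attained by the extensions of cores 5, 9 and 16.

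\begin{table}[ht]
\centering
\begin{tabular}{cl|cl|cl|cl}
\hline
id&$(h_0,h_1,\dots)$&id&$(h_0,h_1,\dots)$&id&$(h_0,h_1,\dots)$&id&$(h_0,h_1,\dots)$\\\hline
1&$(1,2)$&5&$(6,8,1,1)$&9&$(24,30,2,1,1)$&13&$(10,2,5,1)$\\
2&$(2,3,1)$&6&$(4,4,4)$&10&$(2,5,1)$&14&$(40,10,2,5,1)$\\
3&$(1,3)$&7&$(3,4,2)$&11&$(10,13,1,2)$&15&$(48,10,9,1,2)$\\
4&$(4,1,3)$&8&$(12,3,3,2)$&12&$(10,2,5,1)$&16&$(120,144,6,2,1,1)$\\\hline
\end{tabular}
\caption{Coordinates of $f(\cK,m)/m!$ for the core graphs with at most five missing edges.}\label{tab}
\end{table}

\citet{he2016} also report a UCCG with 15 vertices, 95 edges and size $643{,}749{,}120$. Here $k=9$, $j=5$ and $r=10$. Among all UCCGs with these numbers of vertices and edges, the smallest size is $51\cdot10!=185{,}068{,}800$ and the largest is $14!+96\cdot10!=87{,}526{,}656{,}000$.

\subsection{A graph with a prescribed formula}

The polynomial $(m+1)^2$ has coordinates $(1,0,1)$, so none of its multiples is a size polynomial. The polynomial $m^2+3m+1$ has coordinates $(1,1,1)$. With $N=2$ we have $x(\cT_1)=(1,0)$ and $x(\cT_2)=(1/3,2/3)$, so Algorithm~\ref{alg} finds $a_1=1/2$ and $a_2=3/2$. For $\lambda=2$, the graph $\cK$ consists of an isolated vertex and three paths with three vertices each. The output has 12 vertices and satisfies
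\[
\Size(\cU^{v,m})=54\,(m^2+3m+1)\,m!.
\]

\section{Conclusion and discussion}\label{sec:con}

We have shown that replicating any vertex of an essential graph gives a size formula with positive coordinates in the basis $(\varphi_t)$, and that this property characterizes size formulas up to a constant factor. We have also found the minimum size of a UCCG for all numbers of vertices and edges.

Positivity does not extend to two replicated vertices, even where Proposition~\ref{prop:multi} gives a polynomial. Take two disjoint stars with three leaves each, add a dominating vertex, and replace the two centers by $m_1$ and $m_2$ copies. Put $s(m)=(3m+1)m!$. By Equation~(\ref{eq:add}) in the Appendix, the size is
\[
s(m_1+1)s(m_2)+s(m_1)s(m_2+1)-s(m_1)s(m_2).
\]
Since $s(m+1)=m!\,(4+\varphi_1(m)+3\varphi_2(m))$, the coefficient of $m_1!\,m_2!\,\varphi_1(m_1)\varphi_1(m_2)$ is $3+3-9<0$.

Two questions remain open. We do not know which constant factors are possible in Corollary~\ref{cor:iff}, and we have not determined the maximum size at the edge counts not covered by the equality cases of Theorem~\ref{thm:max}.

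\appendix
\section{Proofs of Results}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rep}}]
Let $\cD$ be a member of the class of $\cC$. \emph{Expand} $\cD$ by replacing $v$ with its copies, oriented among themselves in any linear order. The result is acyclic. Two copies are adjacent and have the same other neighbors, so no v-structure contains both. The v-structures of the expansion are therefore those of $\cD$, with $v$ replaced by any one copy. Hence all expansions lie in one class. Conversely, \emph{restrict} any member of that class by deleting all copies but an arbitrary one. The result has the skeleton and the v-structures of $\cD$, so it belongs to the class of $\cC$.

It follows that an edge that does not join two copies takes a given direction in the new class if and only if the corresponding edge takes that direction in the class of $\cC$. An edge between two copies takes both directions. So the essential graph of the new class is $\cC^{v,m}$.

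If $Q$ is initial in a DAG of $\cU$, then $Q'$ is initial in its expansions. If $Q'$ is initial in a DAG of $\cU^{v,m}$, then $Q$ is initial in its restrictions. The same argument, applied to these DAGs only, proves the second claim.
\end{proof}

In the proofs below we use that replication preserves clique trees. The maximal cliques of $\cU^{v,m}$ are the sets $Q'$, and a rooted clique tree of $\cU$ is also one of $\cU^{v,m}$. Since $S'\subseteq Q'$ exactly when $S\subseteq Q$, we have $\FP(Q')=\{S':S\in\FP(Q)\}$. By Proposition~\ref{prop:rep}, $\Com(Q')=\Com(Q)$ if $v\in Q$. Otherwise $\Com(Q')$ arises from $\Com(Q)$ by replicating $v$ in the member that contains it.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:multi}}]
Suppose that $v_1$ and $v_2$ are joined by an undirected edge. Take $m_1=m_2=m$ and all other $m_i=1$. Some chain component then has a clique with $2m$ vertices, so the size is at least $(2m)!$. The quotient is at least $\binom{2m}{m}$ and is not a polynomial.

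Now suppose that there is no such edge. By Equation~(\ref{eq:prod}) it suffices to treat a UCCG, and we use induction on its number of vertices. Consider the term of a maximal clique $Q$ in Equation~(\ref{eq:cp}) for the replicated graph. The clique contains at most one $v_i$. If it contains none, the factor $\rho$ is constant. If it contains $v_i$, apply inclusion--exclusion over the subchains of $\FP(Q)$. A subchain cuts the clique into consecutive blocks, and the number of orderings with all these prefixes is the product of the factorials of the block sizes. All copies of $v_i$ lie in one block, so $\rho$ is $m_i!$ times a polynomial in $m_i$. Every replicated vertex outside $Q$ lies in exactly one member of $\Com(Q)$, and the induction hypothesis applies to these members. Each term is thus $m_1!\cdots m_q!$ times a polynomial.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pi}}]
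We use induction on $\ell$. For $\ell=0$ both sides equal $m!$. For $\ell\ge1$, put
\[
u(m)=\pi(m+\ell,\,m+J),\qquad w(m)=\pi(m+\ell-1,\,m+(J-1)).
\]
Then $w(m+1)=\pi(m+\ell,\,m+(J\setminus\{0\}))$. If $0\notin J$, this says that $u(m)=w(m+1)$, and in particular $u(0)=w(1)$. If $0\in J$, we must also discard the permutations counted by $w(m+1)$ that preserve $\{1,\dots,m\}$. Their number is $m!\,\pi(\ell,J\setminus\{0\})=m!\,w(1)$, so $u(m)=w(m+1)-m!\,w(1)$ and $u(0)=0$. In both cases,
\[
u(m)=m!\,u(0)+w(m+1)-m!\,w(1).
\]
By induction, $w(m)=m!\sum_{t=0}^{\ell-1}c_t\varphi_t(m)$ with $c_t=\pi(\ell-1-t,\,J-(t+1))$. Equation~(\ref{eq:phi}) now gives
\[
w(m+1)-m!\,w(1)=m!\sum_{t=0}^{\ell-1}c_t\,\varphi_{t+1}(m).
\]
Since $u(0)=\pi(\ell,J)$, the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pos}}]
By Equation~(\ref{eq:prod}), the chain components that do not contain $v$ contribute a fixed positive integer factor. So let $\cC$ be a UCCG. We use induction on its number of vertices. Root a clique tree at any maximal clique containing $v$, and apply Lemma~\ref{lem:cp} to $\cC^{v,m}$. There are two kinds of terms.

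Suppose that $v\in Q$. All cliques on the path from the root clique to $Q$ contain $v$, so every member of $\FP(Q)$ contains $v$. Thus $J_Q\subseteq\{0,\dots,|Q|-2\}$, the sizes of the members of $\FP(Q')$ form the set $m+J_Q$, and $|Q'|=m+|Q|-1$. As $\FP(Q')$ is a chain, we can number $Q'$ so that its members are initial segments. Hence $\rho(Q')=\pi(m+|Q|-1,\,m+J_Q)$. Also $W(Q')=W(Q)$. By Lemma~\ref{lem:pi}, the term of $Q'$ is
\begin{equation}\label{eq:in}
m!\,W(Q)\sum_{t=0}^{|Q|-1}\pi(|Q|-1-t,\,J_Q-t)\,\varphi_t(m).
\end{equation}

Suppose that $v\notin Q$, which cannot happen when $\cC$ has one vertex. Then $\rho(Q')=\rho(Q)$, and the only member of $\Com(Q)$ that changes is $\cH_Q$. It has fewer vertices than $\cC$. By induction, the term of $Q'$ is
\begin{equation}\label{eq:out}
\rho(Q)\frac{W(Q)}{\Size(\cH_Q)}\Size(\cH_Q^{v,m})=m!\,\rho(Q)\frac{W(Q)}{\Size(\cH_Q)}\sum_th_t(\cH_Q,v)\,\varphi_t(m).
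\end{equation}
The quotient $W(Q)/\Size(\cH_Q)$ is an integer by Lemma~\ref{lem:cp}.

Summing (\ref{eq:in}) and (\ref{eq:out}) proves Equations~(\ref{eq:main}) and~(\ref{eq:rec}) with nonnegative integers $h_t$. No index above $d$ occurs, since $|Q|-1\le d$ in (\ref{eq:in}) and $\cH_Q$ is a subgraph of $\cC$. The coordinates are unique, so they do not depend on the root clique. Choose a root clique $Q_0\ni v$ with $d+1$ vertices. Then $J_{Q_0}=\emptyset$, and its term alone contributes $W(Q_0)(d-t)!\ge(d-t)!$ to $h_t$.
\end{proof}

The next two proofs use an elementary expansion. We do not claim it as new; dominating vertices are also treated separately by \citet{ganian2020}.

\begin{lemma}\label{lem:rise}
For every chordal graph $\cK$ and all $m\ge0$,
\[
f(\cK,m)=m!\Big(\Size(\cK)+\sum_{Q\neq\emptyset}W_\cK(Q)\,m(m+1)\cdots(m+|Q|-1)\Big),
\]
where $Q$ runs over the nonempty cliques. If $\cK$ is the disjoint union of $\cK_1$ and $\cK_2$, then
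\begin{equation}\label{eq:add}
\frac{f(\cK,m)}{\Size(\cK)}=\frac{f(\cK_1,m)}{\Size(\cK_1)}+\frac{f(\cK_2,m)}{\Size(\cK_2)}-m!.
\end{equation}
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. Let $m\ge1$, and let $M$ be the set of added vertices. In a DAG of $\cK^{m+}$, let $w$ be the last vertex of $M$. Together with its parents, $w$ forms a clique $M\cup Q$, where $Q$ is a clique of $\cK$. Every other vertex is a child of $w$, so $M\cup Q$ is initial by acyclicity. A given $Q$ arises exactly when $M\cup Q$ is initial and its last vertex lies in $M$. There are $m\,(m+|Q|-1)!$ such orders of $M\cup Q$. Each order has $W_\cK(Q)$ completions, as one sees from an order that puts $M$ first. Summing over $Q$, including $Q=\emptyset$, proves the expansion.

In a disjoint union, a nonempty clique $Q$ lies in one part $\cK_i$, and $W_\cK(Q)/\Size(\cK)=W_{\cK_i}(Q)/\Size(\cK_i)$. This gives Equation~(\ref{eq:add}).
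\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:core}}]
Apply Theorem~\ref{thm:pos} to $\cK^{1+}$ and its added vertex, for which $d=\omega$. This gives the formula for $m\ge1$. By Lemma~\ref{lem:rise}, $f(\cK,m)/m!$ is one polynomial on all $m\ge0$. So the formula holds at $m=0$, where it reads $h_0(\cK)=\Size(\cK)$. The $\varphi_t$ are monic with nonnegative integer coefficients, so each $\beta_i$ is an integer with $\beta_i\ge h_i(\cK)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:conv}}]
We follow Algorithm~\ref{alg}. By Equation~(\ref{eq:add}), the vector $x(\cdot)$ is additive over disjoint unions. For any chordal graph $\cL$, Equation~(\ref{eq:phi}) gives
\[
f(\cL^{1+},m)=f(\cL,m+1)=m!\sum_sh_s(\cL)\big(\varphi_{s+1}(m)+\varphi_s(1)\big).
\]
Taking for $\cL$ the union of $N$ copies of $\cT_t$, where $t<d$, we obtain
\begin{equation}\label{eq:T}
x(\cT_{t+1})=\frac{\big(1,\,Nx_1(\cT_t),\dots,Nx_{d-1}(\cT_t)\big)}{1+N\sum_{s=1}^{t}x_s(\cT_t)\,\varphi_s(1)}.
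\end{equation}
Let $e_1,\dots,e_d$ be the unit vectors. Since $f(\cT_1,m)=m!\,(1+m)$, we have $x(\cT_1)=e_1$. By Equation~(\ref{eq:T}) and induction on $t$,
\[
x(\cT_t)\longrightarrow e_t/\varphi_{t-1}(1)\qquad\text{as }N\to\infty.
\]
The rational matrix with columns $x(\cT_1),\dots,x(\cT_d)$ thus converges to a diagonal matrix with positive diagonal. For large $N$, the system $\sum_ta_t\,x(\cT_t)=(y_1,\dots,y_d)$ therefore has a unique solution. This solution is rational, and $a_t\to y_t\varphi_{t-1}(1)>0$. Fix an $N$ for which all $a_t$ are positive.

Infinitely many $\lambda$ satisfy the conditions in Algorithm~\ref{alg}. For each of them, the graph $\cK$ is chordal and disconnected, so it is a core graph. Additivity gives $x(\cK)=\lambda(y_1,\dots,y_d)$, which is Equation~(\ref{eq:conv1}).

As $a_1>0$, the graph $\cK$ has an isolated vertex $u$, and $\cU^{v,m}$ is $\cK^{m+}$ with $\lambda y_0-1$ leaves attached to $u$. It has $f(\cK,m)$ DAGs in which all these leaves are children of $u$. If one of the leaves is a parent of $u$, it is the only parent, since it has no other neighbor. Then $u$ points to every copy of $v$. No other vertex of $\cK$ is adjacent to $u$, so every copy of $v$ points to all of them. The order of the copies and the DAG of $\cK-u$ can be chosen freely, which gives $m!\Size(\cK)$ DAGs for each leaf. Therefore
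\[
\Size(\cU^{v,m})=f(\cK,m)+(\lambda y_0-1)\,m!\Size(\cK),
\]
which is Equation~(\ref{eq:conv2}).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:iff}}]
Necessity follows from Theorem~\ref{thm:pos}, Corollary~\ref{cor:core} and the uniqueness of coordinates. Sufficiency for $d\ge1$ is Theorem~\ref{thm:conv}. For $d=0$, a single vertex has size polynomial $1$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:conn}}]
Take a rooted clique tree of $\cK$, and put $I_Q=\{|S|:S\in\FP(Q)\}$. Adding the dominating vertices to every clique gives a clique tree of $\cK^{m+}$. By Lemma~\ref{lem:cp},
\[
f(\cK,m)=\sum_QW_\cK(Q)\,\pi(m+|Q|,\,m+I_Q)\qquad\text{for all }m\ge0.
\]
Lemma~\ref{lem:pi} then gives $h_t(\cK)=\sum_QW_\cK(Q)\,\pi(|Q|-t,\,I_Q-t)$. Every separator has at least $\kappa$ vertices, and every maximal clique properly contains a separator. So $|Q|>\kappa$, and all elements of $I_Q$ are at least $\kappa$. We may therefore also apply Lemma~\ref{lem:pi} with $m+\kappa$, $|Q|-\kappa$ and $I_Q-\kappa$ in place of $m$, $\ell$ and $J$. This yields Equation~(\ref{eq:conn}).

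Dividing Equation~(\ref{eq:conn}) by its value at $m=0$ expresses $f(\cK,m)/\Size(\cK)$ as a weighted mean of the numbers
\[
R_t=\frac{(m+\kappa)!\,\varphi_t(m+\kappa)}{\kappa!\,\varphi_t(\kappa)},\qquad0\le t\le\omega-\kappa.
\]
Since $R_0\le R_1$, Inequality~(\ref{eq:ratio}) follows.

For sharpness, fix $t$ with $1\le t\le\omega-\kappa$. Let $\cL$ be a core graph from Equation~(\ref{eq:conv1}) with $d=\omega-\kappa$, $y_t=1$ and all other coordinates equal to a rational $\varepsilon>0$. The graph $\cL^{\kappa+}$ is $\kappa$-connected, is not complete and has clique number $\omega$. Its ratio is $f(\cL,m+\kappa)/f(\cL,\kappa)$, which tends to $R_t$ as $\varepsilon\to0$ and $\lambda\to\infty$.
\end{proof}

Theorem~\ref{thm:min} rests on the following lemma. Its doubling step is the reversal of a covered edge in the sense of \citet{chickering1995}.

\begin{lemma}\label{lem:double}
If $S$ is a clique of a chordal graph $\cG$ with clique number $\omega$, then $W_\cG(S)\ge2^{\,\omega-1-|S|}$.
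\end{lemma}

\begin{proof}
Build $\cG$ from $S$ one vertex at a time, along a perfect ordering that begins with $S$. At the start $W(S)=1$. Let $w$ be a new vertex, and let $P$ be the clique of its earlier neighbors. Each DAG counted by $W(S)$ extends by making $w$ a sink, so $W(S)$ never decreases.

The clique number grows by one at exactly $\omega-|S|$ steps. At each such step except the first, $P$ is a largest clique of the current graph and $|P|>|S|$. Take a DAG counted by $W(S)$, and let $u$ be the last vertex of $P$ in it. The parents of $u$ are exactly $P\setminus\{u\}$, because $P$ is maximal. Moreover $u\notin S$, since otherwise $P\subseteq S$. Give $w$ the parents $P\setminus\{u\}$ and the child $u$. This places $w$ directly before $u$ in a topological order, all parent sets remain cliques, and $S$ remains initial. So every DAG has a second extension, and $W(S)$ at least doubles at this step.
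\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:min}}]
The numbers $kp-\binom{k+1}2$, for $0\le k\le p-1$, increase from $0$ to $\binom p2$ in steps of $p-k-1$. So $k$ and $j$ exist and are unique.

\emph{The lower bound.} Let $\cU$ be a UCCG with $p$ vertices and $n$ edges. It has a clique with $k+2$ vertices. Otherwise the $i$th vertex of a perfect ordering would have at most $\min(i-1,k)$ earlier neighbors, and $n\le kp-\binom{k+1}2$. Build $\cU$ along a perfect ordering that begins with such a clique, whose class has size $(k+2)!$.

Suppose that a vertex $w$ is added to the current graph $\cG$, and that its neighbors form a clique $S$ with $s$ vertices. The new graph has $\Size(\cG)$ DAGs in which $w$ is a sink. It has a further $((s+1)!-s!)\,W_\cG(S)$ DAGs in which $S\cup\{w\}$ is initial and $w$ is not its last vertex. By Lemma~\ref{lem:double}, the size increases by at least
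\[
b(s)=2^{\,k+1-s}\,s\cdot s!.
\]
For $s\ge1$ we have $b(s+1)/b(s)=(s+1)^2/(2s)\ge2$, so $b(s+1)+b(s-1)\ge2b(s)$. Thus $b$ is convex on the nonnegative integers, and
\[
b(s)\ge b(k)+(s-k)\big(b(k+1)-b(k)\big).
\]
There are $p-k-2$ added vertices, and their values of $s$ sum to $n-\binom{k+2}2=k(p-k-2)+j-1$. Hence
\[
\Size(\cU)\ge(k+2)!+(j-1)\,b(k+1)+(p-k-1-j)\,b(k).
\]
With $b(k+1)=(k+1)(k+1)!$ and $b(k)=2k\cdot k!$, the right side equals (\ref{eq:min}).

\emph{The extremal graph.} Take a clique $A$ with $k+1$ vertices, and add vertices $u_1,\dots,u_j$, each joined to all of $A$. If $k=0$, then $j=p-1$ and the graph is finished. Otherwise let $S$ consist of $u_1$ and $k-1$ vertices of $A$, and add $p-k-1-j$ vertices $w_i$, each joined to all of $S$. The result is a UCCG with $p$ vertices and $n$ edges. Its maximal cliques form a clique tree that is a star with center $A\cup\{u_1\}$, and we root the tree there.

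The center has $\rho=(k+2)!$. Each other clique $A\cup\{u_i\}$ has $\FP=\{A\}$ and $\rho=(k+1)(k+1)!$. All of these cliques have $W=1$. Indeed, with $A$ initial, every edge at a vertex $u_i$ or $w_i$ is forced, because $w_i\to u_1$ would form a v-structure with a vertex of $A\setminus S$. Each clique $S\cup\{w_i\}$ has $\FP=\{S\}$ and $\rho=k\cdot k!$. If it is initial, the two vertices of $A\setminus S$ are children of $u_1$, so they point to $u_2,\dots,u_j$. Only the edge between them is free, and $W=2$. Equation~(\ref{eq:cp}) now gives exactly (\ref{eq:min}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:max}}]
\emph{The proof of (1) and (2).} For an integer $c\ge1$, write $\psi(z)=\alpha_c+\gamma_cz/2$ on $[c-1,c]$. Then
\[
\gamma_c=\frac{2\big(c\ln(c+1)-\ln c!\big)}{c(c+1)}=\frac{\sum_{i=1}^ci\ln(1+1/i)}{\sum_{i=1}^ci}.
\]
This is a weighted mean of the first $c$ terms of a decreasing sequence. So $\gamma_c$ decreases with $c$, and $\gamma_c\ge\ln(1+1/c)$. Consequently $\psi$ is concave, and
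\[
\ln B(p,n)=\min_{c\ge1}\,(\alpha_cp+\gamma_cn).
\]
In particular,
\begin{equation}\label{eq:clq}
\ln q!\le\alpha_cq+\gamma_c\tbinom q2\quad\text{for all }q\ge1,\quad\text{with equality for }q=c,\,c+1.
\end{equation}
Subtracting the two equalities gives $\alpha_c+\gamma_cc=\ln(c+1)$.

We claim that every chordal graph $\cG$ with $p$ vertices and $n$ edges satisfies
\begin{equation}\label{eq:lin}
\ln\Size(\cG)\le\alpha_cp+\gamma_cn\qquad\text{for all }c\ge1.
\end{equation}
We use induction on $p$. The case $p=1$ is (\ref{eq:clq}). Both sides are additive over components, so let $\cG$ be connected with $p\ge2$. A shortest path from a root is induced, so it must be directed away from the root. Hence every vertex other than $v$ has an incoming edge in $\cG^{\{v\}}$. The chain components of $\cG^{\{v\}}$ other than $\{v\}$ thus have $p-1$ vertices and at most $n-p+1$ edges in total. Lemma~\ref{lem:root} and the induction hypothesis give
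\begin{equation}\label{eq:step}
\ln\Size(\cG)\le\ln p+\alpha_c(p-1)+\gamma_c(n-p+1)\qquad\text{for all }c\ge1.
\end{equation}
If $c\le p-1$, then $\ln p\le\ln(c+1)+(p-1-c)\ln(1+1/c)\le\alpha_c+\gamma_c(p-1)$, and (\ref{eq:lin}) follows from (\ref{eq:step}). If $c\ge p$, put $r=\binom p2-n$. The case $p-1$ just proved, together with (\ref{eq:clq}) and $\gamma_c\le\gamma_{p-1}$, gives
\[
\ln\Size(\cG)\le\ln p!-\gamma_{p-1}r\le\alpha_cp+\gamma_c\tbinom p2-\gamma_cr=\alpha_cp+\gamma_cn.
\]
This proves the claim.

The bound in (1) follows from (\ref{eq:prod}) and (\ref{eq:lin}), since $\gamma_c>0$. Balanced graphs attain it by (\ref{eq:clq}). The bound in (2) is (\ref{eq:step}) minimized over $c$. If $\cK$ is a disjoint union of complete graphs with $p-1$ vertices in total, then $f(\cK,1)=p\Size(\cK)$ by Equation~(\ref{eq:add}). This gives the equality case of (2).

\emph{The proof of (3).} If the missing edges have a common vertex, then $\cC$ is a clique with $p-1$ vertices together with a vertex that has $s=p-1-r\ge1$ neighbors. Equation~(\ref{eq:cp}) gives the size $(p-1)!+s\cdot s!\,r!$, which exceeds $(p-1)!$. Otherwise the clique number is at most $p-2$. It therefore suffices to prove the second of the following statements about a chordal graph $\cG$ with $p$ vertices.
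\begin{enumerate}
\item[(a)] If $\cG$ is not complete, then $\Size(\cG)\le2(p-1)!$.
\item[(b)] If $\cG$ has clique number at most $p-2$, then $\Size(\cG)\le(p-1)!$.
\end{enumerate}
We use induction on $p$. A graph with $q$ vertices has size at most $q!$, so both statements hold for disconnected graphs. Let $\cG$ be connected. For a vertex $v$, let $X$ and $Y$ be the subgraphs induced by its neighbors and by the other vertices distinct from $v$. In a DAG with root $v$, all edges between $X$ and $Y$ point into $Y$. Therefore
\[
W(\{v\})\le\Size(X)\Size(Y).
\]

For (a), a dominating vertex has $W(\{v\})\le2(p-2)!$ by induction. For any other vertex both $X$ and $Y$ are nonempty, so $W(\{v\})\le(p-2)!$. There are at least two such vertices, and Lemma~\ref{lem:root} gives $\Size(\cG)\le(2(p-2)+2)(p-2)!=2(p-1)!$.

For (b), the only connected graphs with $p\le4$ are the trees with four vertices, which have size $4$. Let $p\ge5$. A dominating vertex has $W(\{v\})\le(p-2)!$ by induction. We check that any other vertex has $W(\{v\})\le2(p-3)!$.
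\begin{itemize}
\item If $|X|,|Y|\ge2$, then $|X|!\,|Y|!\le2(p-3)!$.
\item If $|Y|=1$, then $X$ is not complete, because the clique number is at most $p-2$. So (a) applies to $X$.
\item If $|X|=1$ and $Y$ is not complete, then (a) applies to $Y$.
\item If $X=\{u\}$ and $Y$ is complete, then $u$ has $a$ neighbors in $Y$, where $1\le a\le p-3$. They are children of $u$, so they point to the rest of $Y$. Hence $W(\{v\})\le a!\,(p-2-a)!\le(p-3)!$.
\end{itemize}
At least two edges are missing, so at least three vertices are not dominating. Since $2(p-3)!\le(p-2)!$ and $p\ge5$, Lemma~\ref{lem:root} gives
\[
\Size(\cG)\le(p-3)(p-2)!+6(p-3)!\le(p-1)!.\qedhere
\]
\end{proof}

\end{document}
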